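# ANCHOR: Approximating Finite-Cost, Bounded-Arity DCOPs in Polynomial Memory and Time Nearly Single-Exponential in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We present ANCHOR, a sampling algorithm for distributed constraint optimisation problems (DCOPs). With $N$ variables, domain size $v$ and width $w$, dynamic programming needs memory exponential in $w$, while polynomial-memory search takes time $v^{O(w\log N)}$. We show that for approximate solutions the factor $\log N$ can be almost entirely removed. If all costs are finite and each constraint involves at most $r$ variables, ANCHOR finds an assignment whose expected normalised cost is within $\epsilon$ of the optimum. Its expected running time is $v^{O(r^2\epsilon^{-2}w(\log\log N)^4)}$ times a polynomial in the input size. Its working memory is polynomial in $w$, $r$, $1/\epsilon$, the bit length of the costs and the *logarithm* of the input size. Nothing is assumed about degrees, weights or the number of good solutions. It follows that, for any fixed accuracy, weighted Max-Cut and Max-3-SAT have randomised approximation algorithms using polynomial memory and time $2^{O(w\log^4 w)}$ times a polynomial, given a tree decomposition of width $w$. Hard constraints and exact optimisation are not covered.

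## 1 Introduction

In a distributed constraint optimisation problem, several agents choose values for their variables so as to minimise a sum of local costs. Meeting scheduling and graph colouring are standard examples. The difficulty of a problem is largely governed by the width $w$ of its pseudo-tree, and there are two classical ways to exploit a small width. Dynamic programming takes time $v^{O(w)}$, but stores tables of the same size. Search on a balanced pseudo-tree needs only polynomial memory, but takes time $v^{O(w\log N)}$.

Sampling has been proposed as a way out. The DUCT algorithm of Ottens et al. (2017) gives up exact optimality in order to stop long before the tables are full. However, it keeps statistics for every context it has visited, so its memory bound still grows to $v^w$. Distributed Gibbs (Nguyen et al., 2013) needs little memory, but we know of no guarantee on its running time in terms of the width. This leaves a basic question. Can sampling find a near-optimal solution with roughly the time of dynamic programming and the memory of search?

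In this paper, we show that it can, up to a factor of order $(\log\log N)^4$ in the exponent, when costs are finite and the arity and accuracy are fixed. The algorithm rests on two ideas. The first is a rounding scheme that turns local distributions into a good global assignment even when they agree only coarsely with each other. The second is a way to learn such distributions without ever storing them. Each is represented by a recursive sampling routine, and each round of learning increases the time bound of this routine by only a constant factor.

Section 1.1 reviews earlier work and Section 2 defines the problem. Section 3 describes ANCHOR, which is analysed in Section 4. Section 5 derives some consequences, and Section 6 lists open questions. The longer proofs are in Appendix A.

### 1.1 Related work and our contribution

DPOP (Petcu and Faltings, 2005) is the distributed form of dynamic programming. The bound $v^{O(w\log N)}$ in polynomial memory is attained by recursive conditioning (Darwiche, 2001) and AND/OR search (Dechter and Mateescu, 2007). A recent quantum algorithm halves the exponent of such a search (Verclytte and Jakubik, 2026). Schemes such as MB-DPOP (Petcu and Faltings, 2007) and mini-buckets (Dechter and Rish, 2003) cap the table size. They pay for this with additional search, or with an error that is not controlled in advance.

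The same trade-off has been studied in parameterised complexity. Lokshtanov et al. (2011) asked whether the memory of dynamic programming on tree decompositions can be reduced at a moderate cost in time. They noted that polynomial memory is possible with an exponent of $O(w^2)$. For exact satisfiability, Allender et al. (2014) conjectured, roughly, that time $2^{o(w\log N)}$ and memory $2^{o(w)}$ cannot be achieved together once $w$ is much larger than $\log N$. Achieving both would amount to improving the trade-off in Savitch's theorem (see Pilipczuk and Wrochna, 2018).

For approximation, the usual approach is to discard a small fraction of the problem so that the rest becomes simple (Romero et al., 2021). For fixed $w$, Dvořák and Sereni (2020) show that discarding an $\epsilon$ fraction leaves a pseudo-tree of depth $O(\epsilon^{-w})$, and that this order is tight. The resulting bound for search is doubly exponential in $w$.

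To the best of our knowledge, no published polynomial-memory approximation scheme achieves an exponent of $o(w\log N)$ for all $w\gg\log N$, even for weighted Max-Cut. Table 1 compares our bounds with the earlier ones. They do not contradict the conjecture of Allender et al., which concerns exact solutions.

| Method | Time | Memory | Solution |
|---|---|---|---|
| Dynamic programming | $2^{O(w)}$ | $2^{O(w)}$ | exact |
| Search | $2^{O(w\log N)}$ | polynomial | exact |
| Dynamic programming or search, chosen by width | $2^{O(w^2)}$ | polynomial | exact |
| Corollary 1 | $2^{O(w(\log\log N)^4)}$ | polynomial | within $\epsilon$, randomised |
| Corollary 2 | $2^{O(w\log^4 w)}$ | polynomial | within $\epsilon$, randomised |

*Table 1: Bounds for finite costs and fixed domain size, arity and $\epsilon$, omitting polynomial factors.*

We use several known tools:

- We relax the junction tree linear program (see Wainwright and Jordan, 2008) and solve the relaxation with multiplicative weights (Freund and Schapire, 1999; Arora et al., 2012). Jain et al. (2011) used multiplicative weights on exponentially large objects to obtain polynomial-space algorithms.
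- Sampling from implicit weights by rejection is the filtering technique of boosting (Freund, 1995).
- We estimate sums by telescoping products, as in Dyer et al. (1991).
- Our anchors follow the binary indexing of Bentley and Saxe (1980) and Fenwick (1994).
- Our coupling adapts the rejection construction of maximal couplings (Thorisson, 2000), with an acceptance coin in the spirit of Gonçalves et al. (2017).

Our contributions are the anchored relaxation with its rounding guarantee, and the recursion that solves it without tables.

## 2 Distributed Constraint Optimisation

**Definition 1 (DCOP).** A DCOP consists of $N$ variables and a collection of constraints $f_i$. Each variable is owned by an agent and has at most $v$ values. Each constraint is a function of a set $var(f_i)$ of variables, whose size is its *arity*. The cost of a complete assignment $\mathbf x$ is $f(\mathbf x)\triangleq\sum_i f_i(\mathbf x)$, and $f^*\triangleq\min_{\mathbf x}f(\mathbf x)$.

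We make one assumption, which excludes infinite costs.

**Assumption 1.** *Each $f_i$ is integer-valued and comes with non-negative integers $W_i$ and $c_{i,u}$, for $u\in var(f_i)$, of at most $b$ bits. These satisfy*

$$0\le f_i\le W_i\le\sum_{u}c_{i,u},$$

*and changing the variable $u$ alone changes $f_i$ by at most $c_{i,u}$.*

We write $f^+\triangleq\sum_iW_i$ for the *total range* and $I\triangleq\sum_{i,u}c_{i,u}$ for the *total influence*, so that $f^+\le I$. When all arities are at most $r$, we may take $c_{i,u}=W_i$, and then $I\le rf^+$.

For an assignment $z$ and a set of variables $S$, we write $z|S$ for the restriction of $z$ to $S$. For a distribution $\mu$, we write $\mu|S$ for its marginal on $S$, and $\mu(s)$ for the probability of a partial assignment $s$. Total variation distance is denoted by $\mathrm{TV}$.

### 2.1 Tree decompositions

**Definition 2 (Tree decomposition).** A tree decomposition is a tree with a *bag* $B_g$ of variables at each node $g$. Every set $var(f_i)$ lies in some bag, and the nodes containing any given variable form a non-empty connected subtree. The *width* is the largest bag size minus one.

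A pseudo-tree of width $w$ gives a tree decomposition of width $w$, in which each variable shares a bag with its separator. Our input consists of the domains, the cost tables, and a tree decomposition with at most $N$ nodes and width at most $w$. Its length is $n$. We take $N\ge4$ and $v,w\ge2$. The input is read-only and the output is write-only, and neither counts towards *working memory*.

We first balance the decomposition. The following result is due to Elberfeld et al. (2012). This form appears in the proof of Lemma 9 of Pilipczuk and Wrochna (2018, arXiv version).

**Fact 1.** *Given a tree decomposition of width at most $w$ with at most $N$ nodes, one can compute in logarithmic space a rooted tree decomposition of width at most $4w+3$ and depth $O(\log N)$.*

We add a new root with an empty bag, and use this tree from now on. Let $d(g)$ be the depth of $g$, with the root at depth 0, and let $p(g)$ be its parent. Let $L$ be the largest depth, and set

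$$t\triangleq\lceil\log_2(L+1)\rceil=O(\log\log N),\qquad H\triangleq4(w+1)\lceil\log_2v\rceil. \tag{1}$$

Each bag has at most $2^H$ assignments. We write $top(u)$ for the highest node containing the variable $u$. For each constraint, we fix a node $g_i$ whose bag contains $var(f_i)$.

## 3 The ANCHOR Algorithm

The algorithm has one integer parameter $m\ge4$, which determines a learning rate and a number of rounds:

$$\eta\triangleq1/m,\qquad K\triangleq Hm^2. \tag{2}$$

Each round $k$ defines a distribution $\mu^k_g$ on the assignments of every bag $B_g$. Algorithm 1 picks a round at random and turns its distributions into one complete assignment. Every node $g$ receives from its parent a context on the separator $S_g\triangleq B_g\cap B_{p(g)}$. It may modify this context, and then extends it to a local assignment $z^g$. Each variable takes its final value from the node that introduces it.

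**ALGORITHM 1: ANCHOR**

```
choose k uniformly from {1, ..., K}
z^root = the empty assignment
for each non-root node g, in depth-first order do
    s   = COUPLE(g, k, z^p(g) | S_g)
    z^g = SAMPLE(g, k, s)
    for each variable u with top(u) = g do output x_u = z^g(u)
```

Section 3.1 defines the objective that the distributions should minimise. Sections 3.2 and 3.3 describe `SAMPLE` and `COUPLE`.

### 3.1 Anchors and the relaxed cost

Suppose that the distributions of neighbouring nodes differ by $\delta$ on their common variables. Simply passing values down the tree can then accumulate an error of $L\delta$. We would need $\delta$ of order $1/L$, and learning to this accuracy would put $\log N$ back into the exponent. We therefore also tie each node to a more distant ancestor.

**Definition 3 (Anchor).** For a non-root node $g$, let $2^j$ be the largest power of two dividing $d(g)$. The *anchor* $a(g)$ is the ancestor of $g$ at depth $d(g)-2^j$, and $A_g\triangleq B_g\cap B_{a(g)}$. The *chain* of $g$ consists of the non-root nodes among $g,a(g),a(a(g)),\dots$

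Note that $A_g\subseteq S_g$. Node $g$ will never modify the variables in $A_g$. So, on its way to the constraint $f_i$, a variable $u$ can only be modified at the nodes in

$$R(i,u)\triangleq\{h \text{ on the path from the root to } g_i \;:\; d(a(h))<d(top(u))<d(h)\}. \tag{3}$$

**Example 1.** A node at depth 11 has a chain of three nodes, at depths 11, 10 and 8. A variable introduced at depth 5 can only be modified at depths $6,8,16,32,\dots$

Each non-root node $g$ has two *links*, $(g,p(g))$ and $(g,a(g))$, which we treat as distinct even if their ends coincide. Let $\mu=(\mu_g)$ be any family of distributions on the bags. For a link $e=(g,h)$, define

$$S_e\triangleq B_g\cap B_h,\qquad \Delta_e(\mu)\triangleq\mathrm{TV}(\mu_g|S_e,\ \mu_h|S_e).$$

Let $\pi_g$ and $\alpha_g$ be the values of $\Delta_e(\mu)$ on the parent link and the anchor link of $g$. Let $\sigma_g$ be the sum of $\alpha_h$ over the chain of $g$, which is zero at the root. The *relaxed cost* is

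$$\Phi(\mu)\triangleq\sum_i\Big(\mathbb E_{\mu_{g_i}}f_i+W_i\sigma_{g_i}+\sum_{u\in var(f_i)}c_{i,u}\sum_{h\in R(i,u)}\big(\pi_h+\sigma_h+\sigma_{p(h)}\big)\Big). \tag{4}$$

Collecting the terms of each link gives

$$\Phi(\mu)=\sum_i\mathbb E_{\mu_{g_i}}f_i+\sum_e\lambda_e\Delta_e(\mu), \tag{5}$$

where the $\lambda_e$ are non-negative integers that do not depend on $\mu$. We write $\Lambda\triangleq\sum_e\lambda_e$.

### 3.2 Learning without tables

In round $k$, each link $e=(g,h)$ has a function $\phi^k_e$ from the assignments of $S_e$ to $[0,1]$. Ideally, it would indicate the assignments that are more likely at $g$ than at $h$. Node $g$ is charged $\phi^k_e$ and node $h$ is charged $1-\phi^k_e$, which pushes their marginals together.

Let $Z_g\triangleq\sum_{i:g_i=g}W_i+\sum_{e\ni g}\lambda_e$. The *loss* of an assignment $z$ of $B_g$ is

$$\ell^k_g(z)\triangleq\frac1{Z_g}\Big(\sum_{i:g_i=g}f_i(z)+\sum_{e=(g,\cdot)}\lambda_e\,\phi^k_e(z|S_e)+\sum_{e=(\cdot,g)}\lambda_e\big(1-\phi^k_e(z|S_e)\big)\Big), \tag{6}$$

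or zero if $Z_g=0$. It lies in $[0,1]$. The distributions follow the multiplicative weights rule

$$\mu^k_g(z)\propto q^k_g(z)\triangleq\prod_{j<k}\big(1-\eta\,\ell^j_g(z)\big). \tag{7}$$

In particular, they all have full support. Finally, we *define*

$$\phi^k_e(s)\triangleq\mathbb P\big(\texttt{TEST}(e,k,s)=1\big), \tag{8}$$

where `TEST` is given in Algorithm 2. This is not circular, because a test in round $k$ only uses samples and losses from earlier rounds.

**ALGORITHM 2: Recursive sampling** (every call uses fresh randomness)

```
Function SAMPLE(g, k, s)                 // s assigns a subset of B_g
    if k = 1 then return a uniformly random extension of s to B_g
    loop
        z = SAMPLE(g, k-1, s)
        with probability 1 - η: return z
        otherwise: if LOSS(g, k-1, z) = 0 then return z

Function LOSS(g, k, z)
    if Z_g = 0 then return 0
    pick one term of Eq. (6), with probability W_i / Z_g or λ_e / Z_g
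    if it is a constraint i:    return 1 with probability f_i(z) / W_i, else 0
    if it is a link e = (g,h):  return TEST(e, k, z|S_e)
    if it is a link e = (h,g):  return 1 - TEST(e, k, z|S_e)

Function TEST(e = (g,h), k, s)           // ∅ is the empty assignment
    if MASS(g,k,s) · MASS(h,k,∅) > MASS(h,k,s) · MASS(g,k,∅)
        then return 1 else return 0

Function MASS(g, k, s)
    for j = 1, ..., k-1 do
        run n_j = m · 2^(k-j) trials, each as follows:
            with probability 1 - η: succeed
            otherwise: z = SAMPLE(g, j, s); succeed iff LOSS(g, j, z) = 0
        Y_j = the fraction of successful trials
    return Y_1 · ... · Y_(k-1)           // 1 if k = 1
```

Two features keep this recursion under control. First, by Eq. (8), the randomness of a test is part of the definition of the loss. Later rounds therefore sample *exactly* from Eq. (7), and estimation errors do not compound. Second, `MASS` spends many trials on early rounds, which are cheap, and few on recent rounds, which are expensive.

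### 3.3 Passing a context

Fix the round $k$ and write $\mu=\mu^k$. We define corrected distributions $\nu_g$ from the root downwards. The root has only the empty assignment, and otherwise

$$\nu_g(z)\triangleq\nu_{a(g)}(y)\,\mu_g(z\mid y),\qquad y=z|A_g. \tag{9}$$

To draw from $\nu_g$, we walk down the chain of $g$ and call `SAMPLE` once at each node.

The routine `COUPLE` converts a draw from $P\triangleq\nu_{p(g)}|S_g$ into a draw from $Q\triangleq\nu_g|S_g$, while changing it rarely. It cannot compute $P$ or $Q$, so it compares them by counting how often each produces the given context.

**ALGORITHM 3: Coupling**

```
Function COUPLE(g, k, s)
    if KEEP(s, P) then return s
    loop
        s' = SAMPLE(g, k, s|A_g) | S_g
        if not KEEP(s', Q) then return s'

Function KEEP(s, own)                    // own is P or Q; other is the opposite side
    count[own] = 1;  count[other] = 0
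    while count[own] + count[other] < m² do
        choose side P or Q by a fair coin, and draw from it
        if the draw equals s then add 1 to the count of that side
    return true with probability min{1, count[other] / count[own]}
```

### 3.4 Normalisation and hard constraints

Any finite integer cost table satisfies Assumption 1 after we subtract its minimum and let $W_i$ be its maximum. An error of $\epsilon f^+$ is then an error of $\epsilon$ in the normalisation used for DUCT (Ottens et al., 2017, Section 3.3).

Hard constraints are not supported, since finding a feasible assignment is already an exact satisfiability problem. They can be replaced by finite penalties, but these then count towards $f^+$.

## 4 Theoretical Analysis

As in the analysis of DUCT, we measure solution quality by the simple regret.

**Definition 4.** The *regret* of an output $\mathbf x$ is $\rho\triangleq f(\mathbf x)-f^*$.

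**Theorem 1.** *Consider a DCOP satisfying Assumption 1, given with a tree decomposition of width at most $w$. Let $m\ge4$, and let $t$, $H$ and $K$ be as in Eqs. (1) and (2). Then:*

*(a) the regret of ANCHOR satisfies $\mathbb E\,\rho\le35\,t^2I/m$;*

*(b) its expected running time is $2^{O(K)}n^{O(1)}$;*

*(c) its working memory is always $O\big(K^3+K(b+\log n)+\log^2n\big)$ bits.*

The theorem allows any arity, with the error measured against the total influence. For arity at most $r$, taking $c_{i,u}=W_i$ and $m=\lceil35rt^2/\epsilon\rceil$ gives the result stated in the abstract.

**Corollary 1.** *In the setting of Theorem 1, let all arities be at most $r$ and let $0<\epsilon\le1$. Then ANCHOR achieves $\mathbb E\,\rho\le\epsilon f^+$ in expected time*

$$v^{O(r^2\epsilon^{-2}\,w\,(\log\log N)^4)}\,n^{O(1)},$$

*with working memory polynomial in $w$, $r$, $1/\epsilon$, $b$ and $\log n$.*

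The proof of Theorem 1, given in Appendix A.2, combines a bound for the rounding with a bound for the learning. We state these next, and prove them in Appendix A.1.

### 4.1 Analysis of the rounding

The first lemma shows that anchors replace the depth $L$ by powers of $t\approx\log_2L$.

**Lemma 1.** *Every chain and every set $R(i,u)$ has at most $t$ nodes, and $\Lambda\le4t^2I$. Moreover, for every family $\mu$ with full support and every non-root node $g$,*

$$\mathrm{TV}(\nu_g,\mu_g)\le\sigma_g\qquad\text{and}\qquad\nu_g|A_g=\nu_{p(g)}|A_g. \tag{10}$$

The equality in Eq. (10) holds even when the $\mu_g$ are inconsistent. It allows a node to correct the distribution of its recently introduced variables without touching the older ones.

**Lemma 2.** *Fix $g$ and $k$, and let the input $s$ of* `COUPLE` *have distribution $P$. Then the output has distribution $Q$ and always agrees with $s$ on $A_g$. It differs from $s$ with probability at most $\mathrm{TV}(P,Q)+\eta$. The expected number of top-level calls to* `SAMPLE` *is at most $2tm^22^H+1$.*

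Together, these lemmas bound the true cost by the relaxed cost.

**Lemma 3.** *The output of Algorithm 1 satisfies $\mathbb E[f(\mathbf x)\mid k]\le\Phi(\mu^k)+\eta tI$.*

### 4.2 Analysis of the learning

A *step* is one call to a routine of Algorithm 2, or one trial within `MASS`.

**Lemma 4.** `LOSS`$(g,k,z)$ *returns a bit with mean $\ell^k_g(z)$, and* `SAMPLE`$(g,k,s)$ *returns an exact draw from $\mu^k_g(\cdot\mid s)$. For all arguments, each takes at most $m\cdot32^k$ steps in expectation, including its recursive calls.*

The base 32 does not depend on the bag size. If the marginals were computed by summation instead, each round could multiply the time by $2^H$. Despite its low cost, a test detects almost all of the discrepancy on its link.

**Lemma 5.** *For every link $e=(g,h)$ and every round $k$,*

$$\mathbb E_{\mu^k_g}\phi^k_e-\mathbb E_{\mu^k_h}\phi^k_e\ \ge\ \Delta_e(\mu^k)-4\eta.$$

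The usual multiplicative weights argument then bounds the relaxed cost of an average round.

**Lemma 6.** $\ \frac1K\sum_{k=1}^K\Phi(\mu^k)\le f^*+2\eta f^++8\eta\Lambda.$

### 4.3 Memory complexity

We now prove Theorem 1(c). Along any sequence of nested calls in Algorithm 2, the round index never increases, and each index occurs at most three times. The recursion depth is therefore at most $3K$.

A call stores a constant number of node names, partial assignments, counters and weights. These take $O(K+b+\log n)$ bits. It also stores at most four values of `MASS`. Each has denominator $\prod_jn_j\le m^K2^{K^2}$, and so takes $O(K^2)$ bits. The recursion thus uses $O(K^3+K(b+\log n))$ bits.

Algorithm 1 keeps $z^g$ only for the nodes on the current path, which takes $O(L(H+\log n))$ bits. Algorithm 3 adds one chain, a few assignments and two counters. Both fit within $O(K\log n+\log^2n)$ bits.

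The balanced decomposition need not be stored. By Fact 1, any part of it can be recomputed in logarithmic space and polynomial time. The weights $\lambda_e$ and $Z_g$ are recomputed by looping over the terms of Eq. (4), using $O(b+\log n)$ bits. All random choices have rational probabilities, and are made exactly by rejection from fair bits within the same space.

### 4.4 Communication complexity

Suppose that the agents communicate along a spanning tree. In a set-up phase of polynomial size, they share the domains, the decomposition, the sets $var(f_i)$ and the numbers $W_i$ and $c_{i,u}$. Each node is then assigned to an agent, which executes the calls for that node. The cost tables stay with their owners. When `LOSS` picks a constraint, its owner receives the values of its variables and replies with one bit.

Every call and every reply is a message of $O(K^2+\log n)$ bits, forwarded at most $N$ times. The expected number of messages is $2^{O(K)}n^{O(1)}$. Apart from its own tables and the set-up data, an agent needs only the memory in Theorem 1(c). The gain over DPOP is thus in memory and message size, and not in total communication.

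## 5 Consequences

If we allow memory polynomial in the whole input, the exponent can be made independent of $N$.

**Corollary 2.** *Under the assumptions of Corollary 1, an assignment with $\rho\le\epsilon f^+$ can be found with probability at least $3/4$, in time $2^{O(r^2\epsilon^{-2}H\log^4H)}n^{O(1)}$ and memory polynomial in $n$ and $1/\epsilon$.*

*Proof.* If $H\le\log_2N$, exact dynamic programming takes polynomial time and memory. Otherwise $t=O(\log H)$. In that case, apply Corollary 1 with accuracy $\epsilon/8$, and stop after eight times the bound on the expected running time. Since $\rho\ge0$, Markov's inequality bounds each of the two failure probabilities by $1/8$. □

For maximisation problems, the additive guarantee becomes a multiplicative one.

**Corollary 3.** *Fix $v$, $r$ and $\epsilon$. Consider maximising a sum of non-negative integer utilities of arity at most $r$, such as weighted Max-Cut or Max-3-SAT, given a tree decomposition of width at most $w$. With probability at least $3/4$, a $(1-\epsilon)$-approximation can be found:*

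*(a) in time $2^{O(w\log^4w)}n^{O(1)}$ and polynomial memory;*

*(b) in polynomial time and $O(\log^3n)$ bits of working memory, if $w\le\log n/(\log\log n)^4$ and the utilities have $O(\log n)$ bits.*

*Proof.* Turn each utility into a cost by subtracting it from its maximum. A uniformly random assignment attains each maximum with probability at least $v^{-r}$, so the optimal utility is at least $v^{-r}f^+$. A regret of $\epsilon v^{-r}f^+$ therefore suffices. Part (a) follows from Corollary 2. In part (b) we have $K=O(\log n)$, and we apply Theorem 1 with Markov's inequality as above. □

The result also limits reductions from exact to approximate problems, of the kind given by the PCP theorem.

**Corollary 4.** *Fix $\epsilon_0>0$. Suppose that a polynomial-time reduction maps a CNF formula of size $n$ to a 3-CNF formula with a tree decomposition of width at most $w'\ge2$. Suppose also that satisfiable formulas stay satisfiable, while for unsatisfiable ones every assignment violates at least an $\epsilon_0$ fraction of the new clauses. Then satisfiability of the original formula can be decided with bounded error in time $2^{O(w'(\log\log n)^4)}n^{O(1)}$ and polynomial memory.*

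*Proof.* Remove redundant bags, so that there are no more nodes than variables. Apply Corollary 1 to the new formula with $\epsilon=\epsilon_0/8$, stopping after eight times the expected time bound. Accept if the output violates less than an $\epsilon_0$ fraction of the clauses. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $3/4$. □

So, in any range of widths $w\ge\log n$ where the conjecture of Allender et al. (2014) holds for randomised algorithms, no such reduction achieves $w'=o\big(w\log n/(\log\log n)^4\big)$.

## 6 Conclusions

For DCOPs with finite costs, bounded arity and fixed accuracy, sampling reduces the exponent of polynomial-memory optimisation from $O(w\log N)$ to $O(w(\log\log N)^4)$. The guarantee holds for every such instance.

The result is asymptotic. With our constants, ANCHOR overtakes search only for extremely large $N$, and we have not evaluated it experimentally. We do not know whether the factor $(\log\log N)^4$ can be removed while keeping the memory polynomial. We also leave open whether the exponent can be made linear in $1/\epsilon$, and whether it must depend on the arity when the error is measured against $f^+$.

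## A Appendix

### A.1 Collected proofs

We repeatedly use the following form of Wald's inequality. Suppose that a procedure makes a random number of calls, and that each has expected cost at most $T$ given everything that happened before it. Then the expected total cost is at most $T$ times the expected number of calls. The proofs of Lemmas 2 and 3 use Lemma 4, whose proof does not depend on them.

**Proof of Lemma 1.** Every depth has at most $t$ binary digits, and passing to the anchor clears the lowest non-zero digit. So a chain has at most $t$ nodes.

If $d(h)$ is an odd multiple of $2^j$, then $h\in R(i,u)$ requires $d(top(u))$ to lie in the open interval $(d(h)-2^j,d(h))$. For fixed $j$ these intervals are disjoint, and a path from the root has at most one node of each depth. Each $j\in\{0,\dots,t-1\}$ therefore contributes at most one node to $R(i,u)$.

Each $\sigma$ in Eq. (4) is a sum of at most $t$ discrepancies. Counting terms gives

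$$\Lambda\le tf^++t(2t+1)I\le4t^2I.$$

By Eq. (9), $\nu_g$ and $\mu_g$ have the same conditional distributions given the values on $A_g$. Hence

$$\mathrm{TV}(\nu_g,\mu_g)=\mathrm{TV}(\nu_{a(g)}|A_g,\ \mu_g|A_g)\le\mathrm{TV}(\nu_{a(g)},\mu_{a(g)})+\alpha_g.$$

Induction along the chain gives $\mathrm{TV}(\nu_g,\mu_g)\le\sigma_g$.

Finally, write $d(g)=d(a(g))+2^j$, where $2^{j+1}$ divides $d(a(g))$. Then $d(p(g))=d(a(g))+2^j-1$, so taking the anchor $j$ times leads from $p(g)$ to $a(g)$. Every node visited lies on the path between $a(g)$ and $g$, so its bag contains $A_g$. At each move from a node $h$ to $a(h)$, we thus have $A_g\subseteq A_h$, and Eq. (9) gives $\nu_h|A_g=\nu_{a(h)}|A_g$. Consequently $\nu_{p(g)}|A_g=\nu_{a(g)}|A_g=\nu_g|A_g$. □

**Proof of Lemma 2.** Both $P$ and $Q$ have full support. Fix an assignment $s$ of $S_g$, and put $\theta=P(s)/(P(s)+Q(s))$. In `KEEP`, each draw that equals $s$ comes from side $P$ with probability $\theta$, independently of the others.

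Let $J\sim\mathrm{Bin}(m^2,\theta)$. In `KEEP`$(s,P)$, the final count of side $P$ is $1+J'$, where $J'\sim\mathrm{Bin}(m^2-1,\theta)$. For $1\le j\le m^2$,

$$\theta\,\mathbb P(1+J'=j)=\frac j{m^2}\,\mathbb P(J=j).$$

Multiply this by the acceptance probability $\min\{1,(m^2-j)/j\}$ and sum over $j$. We obtain

$$\omega(s)\triangleq P(s)\,\mathbb P(\texttt{KEEP}(s,P))=\big(P(s)+Q(s)\big)\,\frac{\mathbb E\min\{J,\,m^2-J\}}{m^2}. \tag{11}$$

The right side is symmetric in $P$ and $Q$, so also $\omega(s)=Q(s)\,\mathbb P(\texttt{KEEP}(s,Q))$.

Since $\mathbb E|J/m^2-\theta|\le1/(2m)=\eta/2$, Eq. (11) gives

$$\omega(s)\ge\min\{P(s),Q(s)\}-\frac\eta2\big(P(s)+Q(s)\big).$$

The first line of `COUPLE` therefore returns its input with probability $\sum_s\omega(s)\ge1-\mathrm{TV}(P,Q)-\eta$. The values on $A_g$ are preserved in every case, by construction.

We next find the distribution of the output. Let $y$ be an assignment of $A_g$. Lemma 1 gives $P(y)=Q(y)$, so

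$$\gamma(y)\triangleq\sum_{s:\,s|A_g=y}\big(P(s)-\omega(s)\big)=\sum_{s:\,s|A_g=y}\big(Q(s)-\omega(s)\big).$$

This is positive, because `KEEP` fails with positive probability. The loop is entered with the values $y$ with probability $\gamma(y)$. Each pass proposes an extension $s'$ of $y$ with probability $\mu_g(s'\mid y)=Q(s')/Q(y)$. It returns $s'$ with probability $(Q(s')-\omega(s'))/Q(y)$, and so ends the loop with probability $\gamma(y)/Q(y)$. The total probability of the output $s'$ is thus

$$\omega(s')+\gamma(y)\cdot\frac{Q(s')-\omega(s')}{\gamma(y)}=Q(s').$$

It remains to count calls. The expected number of passes that propose $s'$ is

$$\gamma(y)\cdot\frac{Q(y)}{\gamma(y)}\cdot\frac{Q(s')}{Q(y)}=Q(s').$$

So there is one proposal in expectation, and `KEEP` is called on a given $s$ an expected $P(s)+Q(s)$ times. Each such call makes $2(m^2-1)/(P(s)+Q(s))$ draws in expectation. Summing over $s$ gives at most $2m^22^H$ draws, each using at most $t$ calls to `SAMPLE`. □

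**Proof of Lemma 3.** Condition on $k$. We claim that $z^g$ has distribution $\nu_g$ for every $g$. This holds at the root. If it holds at $p(g)$, then by Lemma 2 the context returned by `COUPLE` has distribution $\nu_g|S_g$. Since $A_g\subseteq S_g$, we have $\nu_g(\cdot\mid s)=\mu_g(\cdot\mid s)$ for every assignment $s$ of $S_g$. The call to `SAMPLE` therefore completes a draw from $\nu_g$.

Let $E_h$ be the event that $z^h$ and $z^{p(h)}$ differ on $S_h$. By Lemmas 1 and 2 and the triangle inequality,

$$\mathbb P(E_h)\le\mathrm{TV}(\nu_{p(h)}|S_h,\ \nu_h|S_h)+\eta\le\sigma_{p(h)}+\pi_h+\sigma_h+\eta. \tag{12}$$

Consider a constraint $f_i$ and a variable $u\in var(f_i)$. The variable lies in every bag on the path from $top(u)$ to $g_i$. If $x_u\ne z^{g_i}(u)$, then some node $h$ on this path, strictly below $top(u)$, has $z^h(u)\ne z^{p(h)}(u)$. Then $E_h$ occurs, and $u\notin A_h$ by Lemma 2. The anchor $a(h)$ must therefore lie strictly above $top(u)$, which means that $h\in R(i,u)$.

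Changing one variable at a time, Assumption 1 now gives

$$f_i(\mathbf x)\le f_i(z^{g_i})+\sum_{u\in var(f_i)}c_{i,u}\sum_{h\in R(i,u)}\mathbb I\{E_h\}.$$

By Lemma 1, $\mathbb E f_i(z^{g_i})\le\mathbb E_{\mu_{g_i}}f_i+W_i\sigma_{g_i}$. Take expectations, apply Eq. (12) and sum over $i$. The result is Eq. (4) plus $\eta\sum_{i,u}c_{i,u}|R(i,u)|$, and this last term is at most $\eta tI$. □

**Proof of Lemma 4.** We use induction on $k$. The mean of `LOSS` is $\ell^k_g(z)$ by Eqs. (6) and (8). For $k=1$, `SAMPLE` is correct because $\mu^1_g$ is uniform. For $k>1$, it draws $z$ from $\mu^{k-1}_g(\cdot\mid s)$ and accepts it with probability $1-\eta\ell^{k-1}_g(z)$. By Eq. (7), the accepted draw has distribution $\mu^k_g(\cdot\mid s)$.

Let $T_k$ be the largest expected number of steps of `SAMPLE` or `LOSS` in round $k$, over all arguments. Then $T_1\le6$. Let $k>1$, and suppose that $T_j\le m32^j$ for all $j<k$.

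Each pass of `SAMPLE` accepts with probability at least $1-\eta\ge3/4$, and makes at most two calls in round $k-1$. Its expected number of steps is thus at most $1+\frac83T_{k-1}\le m32^k$.

A call to `LOSS` makes at most one call to `TEST`, which makes four calls to `MASS`. A trial for round $j$ takes at most $1+2\eta T_j$ steps in expectation. The expected number of steps of `LOSS` is therefore at most

$$6+4\sum_{j<k}2^{k-j}(m+2T_j)\ \le\ 6+12m\sum_{j<k}2^{k-j}32^j\ \le\ 6+\frac{12}{15}\,m32^k\ \le\ m32^k.$$

In particular, all the routines terminate with probability one. □

**Proof of Lemma 5.** For a partial assignment $s$, let $\xi^k_g(s)$ be the average of $q^k_g$ over all extensions of $s$ to $B_g$. Then $\xi^1_g(s)=1$. By Lemma 4, a trial for round $j$ in `MASS`$(g,k,s)$ succeeds with probability

$$\theta_j=1-\eta\,\mathbb E_{\mu^j_g(\cdot\mid s)}\ell^j_g=\frac{\xi^{j+1}_g(s)}{\xi^j_g(s)}\ \ge\ 1-\eta.$$

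The trials are independent, so the mean of `MASS`$(g,k,s)$ is $\prod_{j<k}\theta_j=\xi^k_g(s)$. Moreover,

$$\frac{\mathbb E\,Y_j^2}{(\mathbb E\,Y_j)^2}=1+\frac{1-\theta_j}{\theta_jn_j}\le1+\frac43\,\eta^2\,2^{j-k}.$$

For a product of two independent values of `MASS`, the ratio of the variance to the squared mean is therefore at most $e^{8\eta^2/3}-1\le4\eta^2$, where we use $\eta\le1/4$.

Let $D$ be the number of assignments of $S_e$. For each such assignment $s$,

$$\mu^k_g(s)=\frac{\xi^k_g(s)}{D\,\xi^k_g(\emptyset)},$$

and likewise for $h$. Divide both sides of the comparison in `TEST` by $D\,\xi^k_g(\emptyset)\,\xi^k_h(\emptyset)$. The test then checks whether $\hat U>\hat V$, where $\hat U$ and $\hat V$ are unbiased estimates of $U=\mu^k_g(s)$ and $V=\mu^k_h(s)$. By the variance bound, $\mathbb E|\hat U-U|\le2\eta U$ and $\mathbb E|\hat V-V|\le2\eta V$.

We always have

$$\max\{U-V,0\}-(U-V)\,\mathbb I\{\hat U>\hat V\}\ \le\ |\hat U-U|+|\hat V-V|.$$

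Indeed, the left side is zero unless the comparison gives the wrong answer. In that case it equals $|U-V|$, which is at most the sum of the two errors. Taking expectations gives

$$\max\{U-V,0\}-(U-V)\,\phi^k_e(s)\le2\eta(U+V).$$

When we sum over $s$, the first term gives $\Delta_e(\mu^k)$ and the right side gives $4\eta$. □

**Proof of Lemma 6.** Let $\mathbf x^*$ be an optimal assignment. Fix a node $g$, and put $z^*=\mathbf x^*|B_g$. The total weight $\sum_zq^k_g(z)$ starts at no more than $2^H$, and round $k$ multiplies it by $1-\eta\,\mathbb E_{\mu^k_g}\ell^k_g$. It is always at least the weight of $z^*$. Since $e^{-y-y^2}\le1-y\le e^{-y}$ for $y\in[0,1/2]$,

$$\exp\Big(-\eta\sum_{k=1}^K\ell^k_g(z^*)-\eta^2K\Big)\le2^H\exp\Big(-\eta\sum_{k=1}^K\mathbb E_{\mu^k_g}\ell^k_g\Big).$$

Taking logarithms and using $K=H/\eta^2$, we obtain

$$\frac1K\sum_{k=1}^K\mathbb E_{\mu^k_g}\ell^k_g\le\frac1K\sum_{k=1}^K\ell^k_g(\mathbf x^*|B_g)+2\eta. \tag{13}$$

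We multiply Eq. (13) by $Z_g$ and sum over $g$, noting that $\sum_gZ_g=f^++2\Lambda$. On the right, both ends of a link $e$ evaluate $\phi^k_e$ at the same assignment $\mathbf x^*|S_e$, so their charges add up to $\lambda_e$. Hence

$$\sum_gZ_g\,\ell^k_g(\mathbf x^*|B_g)=f^*+\Lambda.$$

On the left, Lemma 5 and Eq. (5) give

$$\sum_gZ_g\,\mathbb E_{\mu^k_g}\ell^k_g=\sum_i\mathbb E_{\mu^k_{g_i}}f_i+\sum_{e=(g,h)}\lambda_e\big(1+\mathbb E_{\mu^k_g}\phi^k_e-\mathbb E_{\mu^k_h}\phi^k_e\big)\ \ge\ \Phi(\mu^k)+\Lambda-4\eta\Lambda.$$

Consequently, $\frac1K\sum_k\Phi(\mu^k)\le f^*+2\eta(f^++2\Lambda)+4\eta\Lambda$, as claimed. □

### A.2 Theorem 1

*(a)* The round $k$ is uniformly distributed. By Lemmas 3 and 6, together with $f^+\le I$ and $\Lambda\le4t^2I$,

$$\mathbb E\,\rho\le2\eta f^++8\eta\Lambda+\eta tI\le(2+32t^2+t)\,\eta I\le\frac{35\,t^2I}{m}.$$

*(b)* The balanced tree has $n^{O(1)}$ nodes. As shown in the proof of Lemma 3, the input of `COUPLE` at each node has distribution $P$. By Lemma 2, Algorithm 1 therefore makes $O(tm^22^H)$ top-level calls to `SAMPLE` per node, in expectation. By Lemma 4, each takes at most $m32^K$ steps in expectation, whatever its arguments. Each step, and each draw in `KEEP`, needs expected time polynomial in $n$ and $K$ apart from the calls it makes. This includes the recomputation described in Section 4.3. Since $m\le K$ and $H\le K$, the total expected time is $2^{O(K)}n^{O(1)}$.

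*(c)* This was proved in Section 4.3. □
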